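# Learning Finite Automata Using Few Marked States, With or Without a Reset

Claude

*Autonomous unpublished manuscript*

**Abstract.** A teacher can make a finite automaton learnable by labeling its states. We determine how many of the states need a label. If the automaton has $n$ states and $k$ input symbols, and the teacher may put identical marks on $m$ states, then the number of label queries needed in the worst case is $k^{\Theta(n/(m+1))}$, up to factors polynomial in $n$ and $k$. Over a fixed alphabet, $\Theta(n/\log n)$ marks are therefore necessary and sufficient for learning in polynomial time. Our main result is that this threshold is unchanged when the learner has no reset. Every strongly connected automaton over a fixed alphabet can be given $O(n/\log n)$ stationary marks of six kinds so that a robot placed at any state learns its behavior exactly, in polynomial time, along a single walk and without counterexamples. The teacher and the robot share one input word, which is independent of the automaton and may be chosen at random.

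## 1 Introduction

Inferring a finite automaton from experiments is a common model for learning a language, for testing a device, and for mapping an unknown environment. In each of these settings experiments alone are too weak. An automaton can hide part of its behavior behind a long password, and failed attempts reveal almost nothing about it. Much of the theory is therefore about what further help makes learning efficient.

The best known form of help is a supply of counterexamples [3]. Rivest and Schapire [14] show that counterexamples suffice even for a robot that cannot reset its environment. A robot can also manage without counterexamples if it has a companion [7] or a pebble that it can drop and pick up [6]. In all of these models the help reacts to what the learner does.

Angluin, Becerra-Bonache, Dediu and Reyzin [4] study help that is fixed in advance. A teacher labels the states, and a **label query** returns the output and the label of the state that a string reaches. They prove that $2^k$ carefully chosen labels permit learning with $O(kn^2)$ queries, where $k$ is the number of input symbols. Building on [11, 15], they also give polynomial bounds for random labels over a fixed alphabet. They ask how little labeling can make learning tractable. Their constructions put information on a constant fraction of the states in the worst case, and every query begins with a reset.

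Labels have been put to related uses elsewhere. They reduce the memory needed to explore an undirected graph [10], and they make regular languages identifiable in the limit from positive data [8]. Basye and Dean [5] learn maps with sparse landmarks, in time exponential in the spacing of the landmarks, but each of their landmarks has its own name.

In this paper we keep the label set of constant size and ask how many states the teacher has to touch. Can almost all states be left blank? If so, does the learner need a reset? Over a fixed input alphabet we answer both questions. Polynomial learning is possible exactly when $\Omega(n/\log n)$ states may be marked, with or without a reset. With a reset we also obtain the trade-off between marks and queries for every alphabet size, using a single kind of mark. Apart from polynomial factors, the exponents in our upper and lower bounds differ by a factor of two.

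Two natural approaches fail with so few marks. The first is to use the marks as a message. A set of $O(n/\log n)$ states is described by $o(n)$ bits, whereas a message that lets a learner find an $n$-bit password with polynomially many attempts needs $n-O(\log n)$ bits. The second is to recognize each state by the labels within distance $O(\log n)$ of it, as in [4, 11, 15]. On a cycle of $n$ states with $o(n)$ marks, half of the windows of length $O(\log n)$ contain $o(\log n)$ marks, and there are only $n^{o(1)}$ such windows.

Our teacher does something else. The learner tries to predict the marks, and the teacher places each mark so as to contradict a prediction at a state far from those the learner has found. Predictions can be wrong only polynomially often, so the learner can afford to follow up every mistake. This is the adversary of the mistake-bound model [12], here working for the learner. Without a reset there are two further difficulties. The robot may use up a mark in a place to which it cannot return, and it has no direct way to tell where it is. Most of the paper deals with these.

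## 2 Preliminaries

An automaton $M$ has a set $Q$ of $n$ states, an initial state $q_0$, an input alphabet $X$ of size $k\ge2$, a transition function, and an output symbol for each state. We write $q\cdot w$ for the state reached from $q$ on the string $w$, and $X^{\le d}$ for the set of strings of length at most $d$. An **output query** on $w$ returns the output of $q_0\cdot w$. When the outputs are 0 and 1, we call $M$ an acceptor and the query a membership query. Two automata are **output-equivalent** if they answer all output queries alike. The automaton is **strongly connected** if every state can be reached from every other. Logarithms are to base 2.

We use two known algorithms. The first also asks **equivalence queries**: it proposes a hypothesis, and receives a counterexample if the hypothesis is wrong.

**Theorem 1 (Angluin [3], Rivest and Schapire [14]).** *There is a deterministic polynomial time algorithm $A$ that learns any acceptor with at most $n$ states. It receives at most $n$ counterexamples and asks $O(kn^2+n\log c)$ membership queries, where $c$ bounds the lengths of the counterexamples. Its first query is the membership query on the empty string. No membership query is longer than $n$ plus the length of the longest counterexample received so far.*

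The last property holds because each membership query consists of an access string of length less than $n$, at most one further symbol, and a possibly empty suffix of a counterexample.

A **cover** of $M$ is a set of strings that contains, for each reachable state, a string leading to it from $q_0$.

**Theorem 2 (Angluin [2]).** *Given a cover $C$, an automaton output-equivalent to $M$ can be found in polynomial time with $O(k|C|n)$ output queries.*

We recall the argument, which works for any output alphabet. Keep a set of suffixes, initially containing only the empty string. The row of a string $u$ lists the outputs on $ue$ for the suffixes $e$ in the set. Whenever $u,v\in C$ have equal rows but $uae$ and $vae$ have different outputs for some $a\in X$ and some suffix $e$ in the set, add the suffix $ae$. Each addition increases the number of distinct rows, so there are fewer than $n$ additions. At the end, equality of rows is an equivalence on the reachable states that respects outputs and transitions. Its quotient is the required automaton.

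### 2.1 Marks

A labeling assigns to each state an element of a set $L$. One element of $L$ is **blank**, and a state with any other label is **marked**. With one kind of mark we have $|L|=2$. With six kinds, the label of a state is the set of kinds it carries, so $|L|=64$. The teacher sees $M$ and chooses the labeling before learning begins. The teacher may not change the states or transitions. The learner knows $X$, $n$ and the teacher's strategy.

In **learning with a reset**, the learner asks label queries and must produce an automaton output-equivalent to $M$.

In **learning without a reset**, $M$ is strongly connected and we call the learner a **robot**. The robot is placed at an arbitrary state after the labeling has been chosen. In each step it sees the output and label of its current state and chooses an input symbol. It must halt at some state $q$ and produce an automaton output-equivalent to $M$ started at $q$. Since every state is reachable from $q$, this describes the behavior of the whole environment.

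## 3 Learning with Few Marks

We begin with a lower bound that applies to both models. It remains strong even if every marked state may have its own label.

**Proposition 1.** *Let $n\ge3$ and $r=\lfloor (n-1)/2\rfloor$. Suppose that every strongly connected automaton with $n$ states has a labeling from $L$, with at most $m$ marked states, from which a given learner succeeds with probability at least $1/2$ using at most $T$ label queries or $T$ robot steps. Then*

$$T+1\ \ge\ \frac{k^{r/(m+1)}}{n|L|}.$$

*Proof.* For each password $p\in X^r$ we define an automaton on the states $c_0,\dots,c_r$ and $s_1,\dots,s_r$, with initial state $c_0$. For $i<r$, the symbol $p_{i+1}$ takes $c_i$ to $c_{i+1}$, and every other symbol takes it to $s_{i+1}$. For $1\le i<r$, every symbol takes $s_i$ to $s_{i+1}$. From $c_r$ and $s_r$ all symbols lead back to $c_0$, through one extra state if $n$ is even. Only $c_r$ has output 1.

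This automaton is strongly connected, and it returns to $c_0$ with a fixed period. We may therefore shorten each query to its last, incomplete period. A robot started at $c_0$ can be simulated by one label query per step. In either model a correct answer determines $p$, and we treat the password it determines as query number $T+1$.

Fix the learner's coins so that it succeeds on at least $k^r/2$ passwords. There are at most $(n|L|)^m$ labelings of the common state set with at most $m$ marks. Fix one of them, and consider the passwords on which the learner succeeds with this labeling.

Call a length $i\in\{1,\dots,r\}$ special if $i=r$ or if one of $c_i,s_i$ is marked. There are at most $m+1$ special lengths. The answer to a query $w$ depends on $p$ only if $|w|$ is special, and then only through whether $w$ is a prefix of $p$.

Call a query a record if it is a prefix of $p$ of special length and is longer than every earlier record. There are between 1 and $m+1$ records, and the last is $p$. A query of special length that is not a record is a prefix of $p$ exactly when it is a prefix of an earlier record. Hence the positions of the records among the $T+1$ queries determine the whole run, and with it $p$. There are at most $(T+1)^{m+1}$ choices for these positions. Thus

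$$k^r/2\le (n|L|)^m(T+1)^{m+1},$$

and the claim follows because $2\le n|L|$. $\square$

### 3.1 Learning with a Reset

One kind of mark is enough to approach this bound.

**Theorem 3.** *Let $1\le d\le n$. Every automaton with $n$ states has a set of at most $(n-1)/d$ states such that, when these carry identical marks, a deterministic learner learns the automaton with $O(k^{d+1}n^3)$ label queries. The teacher and the learner run in time polynomial in $n$ and $k^d$.*

We derive this from a lemma that is stated more generally, because Section 4 uses it twice more.

Fix a map $H:Q\to Q$, and call the states in $B=H(Q)$ **bases**. An **explorer** stands at a base $b$ and makes a **probe** by choosing a string $w$. It is told whether $b\cdot w$ is marked, and it is then moved to the base $H(b\cdot w)$. It is also told whether it has stood at this base before, and if so, when. It receives no other information.

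**Lemma 1.** *Let $1\le d\le n$. There is a deterministic explorer, depending only on $X$ and $d$, with the following property. Suppose that $M$ has at most $n$ states and that every state is reachable from every base of $H$. Then there is a set $S$ of at most $(n-1)/d$ states such that, when $S$ is marked, the explorer started at any base halts after $O(k^{d+1}n^2|B|^2)$ probes, each of length $O(n^2)$. When it halts,*

1. *it has visited every base, and the probes it has made contain a route from each base to every other; and*
2. *it holds a set $P_b$ of $O(kn^2)$ strings for each base $b$, such that every state has the form $b\cdot pz$ with $b\in B$, $p\in P_b$ and $|z|<d$.*

*The explorer runs in time polynomial in $n$ and $k^d$, and $S$ can be computed from $M$ and $H$ in such time.*

*Proof of Theorem 3.* Ignore the unreachable states, and let $H$ map every state to $q_0$. A probe is then a label query. Lemma 1 gives the marks, and it gives the cover $P_{q_0}X^{\le d-1}$, which has $O(k^dn^2)$ strings. Theorem 2 completes the task with $O(k^{d+1}n^3)$ further queries. $\square$

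Taking $d=\lceil n/(m+1)\rceil$ and applying Proposition 1 gives the following.

**Corollary 1.** *With at most $m$ identical marks, the optimal worst-case number of label queries is at least $k^{(n-2)/(2m+2)}/(2n)-1$ and at most $O(n^3k^{2+n/(m+1)})$.*

The exact constant in the exponent, which lies between $1/2$ and $1$, is left open.

### 3.2 Placing the Marks

We now prove Lemma 1. As in [14], there is one copy of the algorithm $A$ for each base. Here the copies try to learn the marks, and the outputs of $M$ play no part. Their hypotheses are tested on short extensions of known strings, as in conformance testing [9, 17]. The use of such tests rests on an assumption such as that every state is close to one the tester can already reach; see Vaandrager and Melse [16]. Our teacher makes that assumption true.

*Proof of Lemma 1.* We define a process for an arbitrary marked set $S$. We then show how the teacher chooses $S$, and finally how the explorer carries out the process. We write $S(q)=1$ if $q\in S$, and $S(q)=0$ otherwise.

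*The process.* A configuration specifies three things for each base $b$.

- A copy $A_b$ of $A$, waiting for the answer to a query. Its target is the function $w\mapsto S(b\cdot w)$.
- A **pool** $P_b$ of strings, initially empty.
- A list $W_b$ of strings, which only grows. When $A_b$ asks a membership query, its string is added to $W_b$. When $A_b$ proposes a hypothesis, all of $P_bX^{\le d}$ is added.

Initially each $A_b$ is waiting on the empty string. To **serve** $b$ is to do the following.

- If $A_b$ is waiting on the membership query $w$, answer $S(b\cdot w)$ and add $w$ to $P_b$.
- If $A_b$ has proposed the hypothesis $h$, scan the pairs $(p,z)\in P_b\times X^{\le d}$ in lexicographic order. At the first pair with $S(b\cdot pz)\ne h(pz)$, stop and return $pz$ as a counterexample. Add $pz'$ to $P_b$ for every prefix $z'$ of $z$. If there is no such pair, nothing changes.

Let $\Gamma$ be the directed graph on $B$ with an edge from $b$ to $H(b\cdot w)$ for each $w\in W_b$. By a component we mean a strongly connected component of $\Gamma$. A **sink** is a component that no edge leaves. A sink is **finished** if serving its bases would change nothing.

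A **move** chooses an unfinished sink and serves each of its bases once. It then runs each copy that received an answer up to its next query, and updates the lists. For a fixed $S$, the order of service within a move is irrelevant. Edges are never removed, so components can only merge.

Every string that is examined or added to the pool while $b$ is served already belongs to $W_b$. This gives the property that we use throughout:

$$\text{if a state } x \text{ is examined or added to a pool while the sink } C \text{ is served, then } H(x)\in C. \tag{1}$$

Here we say that $b\cdot w$ is added to a pool when $w$ is added to $P_b$.

Each target is computed by an acceptor with at most $n$ states, so Theorem 1 applies. Each counterexample to $A_b$ is at most $n+d$ symbols longer than the longest earlier one, and there are at most $n$ of them. All strings therefore have length $O(n^2)$. It follows that

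$$|P_b|=O(kn^2+nd)=O(kn^2),\qquad |W_b|=O(k^{d+1}n^2).$$

Each move answers at least one query, so every sequence of moves has polynomial length.

*The teacher.* A state is **pooled** for a component $C$ if it equals $b\cdot p$ for some $b\in C$ and $p\in P_b$. It is **near** $C$ if it can be reached in fewer than $d$ steps from a state pooled for $C$.

The teacher simulates the process. It repeatedly serves the bases of some sink, and it stops when doing so changes nothing. It decides $S(x)$ the first time this value is examined. Suppose this happens while a base $b$ of the sink $C$ is served.

- If $x=b\cdot pz$ is being compared with a hypothesis $h$, and $x$ is not near $C$, the teacher sets $S(x)=1-h(pz)$. We call this decision **forced**.
- In every other case the teacher sets $S(x)=0$.

States that are never examined are left blank. Decisions are never revised, so the simulation is a valid run of the process for the final set $S$.

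The following invariants hold.

(a) If $x$ is pooled for the component $C$, then $H(x)\in C$.

(b) If $S(x)$ has been decided, then $x$ is near the component that contains $H(x)$.

Invariant (a) holds when $x$ is added to a pool, by (1). For (b), suppose that $S(x)$ is decided while $C$ is served, so that $H(x)\in C$ by (1). If the decision answers a membership query or is forced, then $x$ becomes pooled for $C$ at once. Otherwise $x$ is already near $C$. Both invariants survive the growth of pools and the merging of components.

We next count the marks. Consider a forced decision at $x=b\cdot pz$. Since $x$ is not near $C$, we have $|z|=d$. For the same reason, the $d$ states $b\cdot pz'$, where $z'$ is a nonempty prefix of $z$, are distinct, and none of them is yet pooled for $C$. By (1), $H$ maps all of them into $C$. By (a), none of them is pooled for another component either. Each forced decision therefore creates $d$ new pooled states. At least one state is pooled before the first forced decision, and only forced decisions place marks. Hence $|S|\le(n-1)/d$.

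Let $C$ be the finished sink at which the teacher stops. Every base of $C$ is waiting on a hypothesis and has the empty string in its pool. We claim that every state is near $C$.

Suppose not. All states are reachable from the bases, so some state $x$ is at distance exactly $d$ from the set of states pooled for $C$. Then $x=b\cdot pz$ for some $b\in C$, $p\in P_b$ and $|z|=d$. The last service of $b$ found no counterexample, so it examined $x$. By (1) we have $H(x)\in C$, and so by (b) the value $S(x)$ was undecided at that moment. The teacher would then have forced a counterexample, which is a contradiction.

Every state thus has the form $b\cdot pz$ with $b\in C$, $p\in P_b$ and $|z|<d$. Each such string $pz$ is in $W_b$, and $C$ is a sink, so $H(Q)\subseteq C$. Hence $C=B$. The teacher has reached a configuration $\Phi$ in which $B$ is a finished sink and the pools satisfy assertion 2.

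*The order of moves.* Now fix $S$. Two different sinks are disjoint. A move on one of them changes only the data of its own bases, and adds only edges that start at those bases. It therefore leaves the other a sink with the same data, and moves on the two sinks commute. Every sequence of moves is finite. By Newman's lemma [13], a terminating process in which any two moves from a configuration can be continued to a common configuration has a unique final configuration. So every maximal sequence of moves from the initial configuration ends at $\Phi$.

Suppose that some sequence of moves produces a finished sink $C$. Further moves do not affect $C$, so it is a sink of $\Phi$. Hence $C=B$, and the configuration is already $\Phi$.

*The explorer.* The explorer maintains a configuration, in which the bases it has not visited have their initial data. It records the result of each probe, and it probes at a base $b$ only with strings of $W_b$. Let $R$ be the set of bases that can be reached from the current base by recorded probes.

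If some $b\in R$ has an unprobed string in $W_b$, the explorer goes to $b$ by fewer than $|B|$ recorded probes, and probes that string. It breaks ties between bases by the order of first visit, and between strings lexicographically.

Otherwise no edge of $\Gamma$ leaves $R$. Every visited base has a recorded route to the current base, namely the route that the explorer took. So $R$ is a sink, and the explorer knows every value of $S$ needed to serve it. If $R$ is unfinished, the explorer performs the move on $R$ in its own memory and continues. If $R$ is finished, it halts.

When it halts, $R=B$ and the configuration is $\Phi$. This gives assertions 1 and 2. There are $O(k^{d+1}n^2|B|)$ new probes, and each is preceded by fewer than $|B|$ repeated ones. The time bounds follow from the bounds on the lists and on the number of moves. $\square$

## 4 Learning without a Reset

We now remove the reset. The same marks must serve for every starting state.

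**Theorem 4.** *Let $d$ be an integer with $\log n\le d\le n$. Every strongly connected automaton with $n$ states can be given $O(n/d)$ marks of six kinds so that a deterministic robot, placed at any state, learns it in $n^{O(1)}k^{O(d)}$ steps and time. The robot uses a fixed word $U$ that depends only on $n$, $k$ and $d$.*

A random word of the appropriate length can serve as $U$ for all automata at once, with probability at least $1-2^{-n}$. The constants hidden in the theorem are absolute.

To apply Lemma 1, the robot needs a routine that takes it from any state to a base that it can recognize. A walk of length $n^{O(1)}k^{O(d)}$ can be relied on to find one of $O(n/d)$ landmarks. Giving each landmark its own name would cost about $\log n$ marks per landmark, which is too many.

We therefore give each landmark only a color, at the cost of a constant number of marks. Colors are not unique, but they rarely repeat among $O(\log n)$ landmarks. This lets the robot run the explorer of Lemma 1 for a short while, until it finds one of a sparser set of beacons. There are few enough beacons that each can have its own name.

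The proof uses Lemmas 2 and 3, which are stated and proved after it.

*Proof.* If $n<64$, the teacher gives every state a different label, and the robot repeatedly walks to an untried transition and tries it. Assume that $n\ge64$. Put $g=\lceil\log n\rceil$ and $D=6g$, so that $D\le n$ and $D\le6d$.

Let $U$ be the word of Lemma 2 with $e=6d$. The walk on $U$ from any state meets every set that can be reached from all states within $6d$ steps. This applies to the complement of any set of fewer than $D$ states, because $M$ is strongly connected. Hence the walk on $U$ from any state visits at least $D$ distinct states.

We introduce the six kinds of marks in turn. Each routine ignores the kinds that are introduced after it.

*Landmarks.* Choose a root state, and classify the states by their distance to the root modulo $d$, as in the proof of Theorem 2 of [4]. Let $K$ consist of the root and a smallest class. Then $|K|\le2n/d$, and every state reaches $K$ in fewer than $d$ steps. The first kind of mark is placed on $K$.

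Define a routine $F$ as follows. The robot follows all of $U$. It then follows $U$ again, and stops as soon as it is in $K$. We also write $F:Q\to K$ for the resulting map.

Let $B_1\subseteq K$ be the set of states on cycles of $F$, and let $H_1=F^{n+1}$. The map $F$ permutes $B_1$, and $F^n$ maps $Q$ into $B_1$. So $H_1(Q)=B_1$.

For $b\in B_1$, let $b^-$ be the state of $B_1$ with $F(b^-)=b$. The **track** of $b$ is the sequence of states $b^-\cdot u$, as $u$ runs through the prefixes of $U$. Tracks have three properties.

- Every execution of $H_1$ that ends at $b$ follows the track of $b$ during its last call of $F$.
- The tracks of distinct bases $b$ and $b'$ differ at every position. Otherwise the two walks would merge, and $F$ would take $b^-$ and $(b')^-$ to the same state.
- Each track contains at least $D$ distinct states. We fix a set $Z_b$ of exactly $D$ states on the track of $b$.

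For $V\subseteq Q$, the **$V$-pattern** of $b$ is the sequence of bits that records which positions of its track are in $V$. If $V$ carries its own kind of mark, then after each execution of $H_1$ the robot knows the $V$-pattern of the base at which it stands.

*Guides.* Apply Lemma 1 to $H_1$, and place the second kind of mark on the resulting set $S_1$. For $b\in B_1$, the **ideal run** from $b$ is the run of the explorer from $b$ with $H_1$ and $S_1$. It visits every state of $B_1$. The robot cannot yet carry out these runs, because it cannot recognize bases. They are nevertheless well defined, and they are fixed before the random choices below.

*Colors.* For each $b\in B_1$, independently choose a uniformly random subset of $Z_b$ with six elements. Let $V_1$ be the symmetric difference of all these sets, and place the third kind of mark on $V_1$. Then $|V_1|\le6|B_1|$.

The **color** of a base is its $V_1$-pattern. Given two distinct bases, condition on all the chosen sets except that of the first base. Lemma 3 shows that the two bases have the same color with probability at most $\rho=O(g^{-3})$.

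*Beacons.* Select one fixed base $b^*$. Select every other base with probability $1/g$, independently of each other and of the colors.

For $b\in B_1$, list the bases as $b_1=b,b_2,\dots$ in the order in which the ideal run from $b$ first visits them. Let $j$ be the least index such that $b_j$ is selected. Call $b$ **bad** if two of $b_1,\dots,b_j$ have the same color.

The list is fixed, and $j$ is independent of the colors. Also $\Pr(j>t)\le(1-1/g)^t$, so $\mathbb E[j^2]\le2g^2$. Therefore

$$\Pr(b\text{ is bad})\ \le\ \rho\cdot\mathbb E\binom j2\ \le\ \rho g^2\ =\ O(1/g).$$

The **beacons** are the bases that are selected or bad. Write $B_2$ for the set of beacons. The expectation of $|B_2|-1$ is $O(|B_1|/g)$, and we fix the random choices so that

$$|B_2|-1=O(|B_1|/g).$$

The fourth kind of mark is placed on $B_2$.

*Names.* For each beacon $b\ne b^*$, independently choose a uniformly random subset of $Z_b$. Let $V_2$ be the symmetric difference of these sets. Then

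$$|V_2|\le D(|B_2|-1)=O(|B_1|).$$

The **name** of a beacon is its $V_2$-pattern. Of any two distinct beacons, at least one is not $b^*$. By Lemma 3, they have the same name with probability at most $n^{-3}$. We may therefore fix $V_2$ so that all beacons have different names. The fifth kind of mark is placed on $V_2$.

*Finding a beacon.* Define a routine $H_2$ as follows. The robot executes $H_1$ and arrives at some base $b$. If $b$ is a beacon, the routine ends. Otherwise the robot starts a fresh copy of the explorer. It makes a probe by following the probe string, noting whether the state reached is in $S_1$, and executing $H_1$. It treats two bases as equal when their colors agree. The routine ends as soon as an execution of $H_1$ ends at a beacon.

If $b$ is not a beacon, then it is not bad, so $b_1,\dots,b_j$ have distinct colors. The robot therefore follows the ideal run from $b$ until it arrives at a beacon. This happens at $b_j$ at the latest. The routine always ends with an execution of $H_1$, so the robot has just read the name of that beacon.

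The routine is deterministic and uses no memory of earlier calls. It thus defines a map $H_2:Q\to B_2$, and it identifies the state at which it ends. By Lemmas 1 and 2 it takes $n^{O(1)}k^{O(d)}$ steps.

*Learning.* Apply Lemma 1 again, this time to $H_2$, and place the sixth kind of mark on the resulting set $S_2$. From its starting state the robot executes $H_2$. It then runs the explorer with $H_2$ and $S_2$, recognizing bases by their names. Let $b_0$ be the base at which the explorer halts.

The robot has recorded the input symbols used in each probe, including those used inside $H_2$. By assertion 1 of Lemma 1, for every base $b$ of $H_2$ it knows a string $u_b$ that leads from $b_0$ to $b$, and a string $v_b$ that leads from $b$ to $b_0$.

It can now return to $b_0$ from any state. It executes $H_2$, reads the name of the base $b$ that it reaches, and follows $v_b$. So it can answer output queries for $M$ started at $b_0$. By assertion 2, the strings $u_bpz$ with $p\in P_b$ and $|z|<d$ form a cover of this automaton, of size $O(k^dn^3)$. The robot applies Theorem 2, returns to $b_0$, and halts.

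Each of these stages takes $n^{O(1)}k^{O(d)}$ steps and time. The total number of marks is

$$|K|+|S_1|+|V_1|+|B_2|+|V_2|+|S_2|=O(n/d).\qquad\square$$

The teacher can check whether its random choices have the required properties, and they do with constant probability. Given $U$, it therefore finds the marks in expected time $n^{O(1)}k^{O(d)}$.

It remains to prove the two lemmas. The first is the usual counting argument for universal traversal sequences [1].

**Lemma 2.** *For all $n,k\ge2$ and $e\ge1$ there is a word $U$ of length $O(ek^{e+1}n\log n)$ with the following property. In every automaton with $n$ states, if a set $J$ can be reached from every state within $e$ steps, then the walk on $U$ from any state meets $J$. A uniformly random word of this length has the property with probability at least $1-2^{-n}$.*

*Proof.* Let $U$ consist of $N$ independent random blocks of $e$ symbols. Fix the transition function, the set $J$ and the starting state. Wherever a block begins, the walk meets $J$ during that block with probability at least $k^{-e}$. So the whole walk misses $J$ with probability at most $\exp(-Nk^{-e})$. There are at most $n^{kn}2^nn$ choices of transition function, set and starting state. A union bound shows that some $N=O(k^{e+1}n\log n)$ suffices. $\square$

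The second lemma allows for the fact that tracks may overlap, so that the marks placed for one base also change the patterns of others.

**Lemma 3.** *Let $b$ and $b'$ be distinct states of $B_1$, and fix $V_0\subseteq Q$. Let $Z$ be a random subset of $Z_b$, and let $V$ be the symmetric difference of $V_0$ and $Z$. The probability that $b$ and $b'$ have the same $V$-pattern is at most $n^{-3}$ if $Z$ is uniform among all subsets of $Z_b$. It is $O(g^{-3})$ if $Z$ is uniform among the subsets with six elements.*

*Proof.* Form an undirected graph on $Q$ by joining, for each position, the two states that the tracks of $b$ and $b'$ have at that position. The tracks differ at every position, so every connected component that meets $Z_b$ has at least two states.

The two patterns agree exactly when $V$ is a union of connected components. Equivalently, for every connected component $J$,

$$Z\cap J=J\cap V_0\qquad\text{or}\qquad Z\cap J=J\setminus V_0. \tag{2}$$

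The two sets on the right have union $J$. So both are available only if $J\subseteq Z_b$, and there are at most $D/2$ such components. Hence at most $2^{D/2}$ of the $2^D$ subsets of $Z_b$ satisfy (2). In the first case the probability is therefore at most $2^{-D/2}=2^{-3g}\le n^{-3}$.

For the second case, call $J$ mixed if both sets on the right of (2) are nonempty. A set $Z$ that satisfies (2) meets every mixed component. If such a set has six elements, there are at most six mixed components, and at most $2^6$ choices for the part of $Z$ inside them.

Each remaining component is either contained in $Z$ or disjoint from it. At most three are contained in $Z$, since each has at least two states, and these can be chosen in at most $(D+1)^3$ ways. As $\binom D6\ge(D/6)^6=g^6$, the probability is at most $2^6(D+1)^3/g^6=O(g^{-3})$. $\square$

Combining the upper and lower bounds, we obtain the threshold for a fixed alphabet.

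**Corollary 2.** *Fix $k\ge2$. Let the label set have size at least $64$ and at most polynomial in $n$, and let the teacher mark at most $m=m(n)$ states. With or without a reset, the following hold.*

1. *Learning in polynomial time is possible if and only if $m=\Omega(n/\log n)$.*
2. *If $m\to\infty$ and $m=o(n/\log n)$, the optimal worst-case number of queries or steps is $2^{\Theta(n/m)}$.*

*With a reset, two labels suffice for both statements. Without a reset, the robot is given the word $U$.*

*Proof.* The lower bounds follow from Proposition 1. For the upper bounds, apply Theorems 3 and 4 with $d=\max(\lceil\log n\rceil,\lceil Cn/m\rceil)$, where $C$ is a sufficiently large constant. $\square$

Two questions about learning without a reset remain open. We do not know whether one kind of mark can replace the six in Theorem 4. We also do not know whether the condition $d\ge\log n$ can be dropped, which matters only when the input alphabet grows with $n$.
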